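# A gap in the consistent bandwidths of the Fauzi–Maesono gamma kernel density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask for which bandwidths the geometrically extrapolated gamma kernel density estimator of Fauzi and Maesono is consistent. Let the density be bounded and asymptotically proportional to $x^{\alpha-1}$ at the origin, with $\alpha\ge1$, and let $h\asymp n^{-\gamma}$ with $0<\gamma<1$. We prove that the integrated squared error tends in probability to infinity if $4/(2\alpha+1)\le\gamma<4/\alpha$, and to zero otherwise. For $\alpha>4$, the consistent exponents therefore form a disconnected set. The mean integrated squared error (MISE) diverges earlier, once $\gamma>2/(\alpha+1)$. We locate all three transitions with exact constants and find the best attainable MISE in standard families. Among gamma densities of shape $\alpha\ge1$, the rate $n^{-8/9}$ is attainable exactly when $5/2<\alpha\le7/2$. For log-normal densities, no polynomial rate is attainable. Truncating one ratio in the estimator removes the divergence.

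## 1 Introduction

Densities of nonnegative quantities, such as lifetimes, incomes and insurance claims, are often estimated by kernel smoothing. One attraction of the method is that a poor bandwidth usually costs efficiency but not consistency.

Let $X_1,\dots,X_n$ be independent observations with density $f$ and distribution function $F$. The standard kernel estimator with bandwidth $h$ is $L^1$-consistent if and only if $h\to0$ and $nh\to\infty$ (Devroye 1983). In particular, any bandwidth sequence lying between two consistent ones is consistent. For an estimator $\widehat f$ on the half-line, we measure accuracy by

$$ISE(\widehat f)=\|\widehat f-f\|^2=\int_0^\infty\{\widehat f(x)-f(x)\}^2dx,\qquad MISE(\widehat f)=E[ISE(\widehat f)].$$

Chen (2000) introduced gamma kernels to remove the bias of the standard estimator at the origin. Bouezmarni and Scaillet (2005) studied their consistency, and Ouimet (2026) their minimax properties. The geometric extrapolation of Terrell and Scott (1980) reduces bias while preserving nonnegativity. It was applied to asymmetric kernels by Hirukawa and Sakudo (2014) and Igarashi and Kakizawa (2015), who gave sufficient conditions for the rate $n^{-8/9}$.

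Fauzi and Maesono (2020) combined this extrapolation with a different kernel. Let $K(y;x,h)$ be the gamma density with shape $h^{-1/2}$ and scale $x\sqrt h+h$. Their estimator is

$$\widetilde f(x)=\frac{A_h(x)^2}{A_{4h}(x)},\qquad A_h(x)=\frac1n\sum_{i=1}^nK(X_i;x,h).\tag{1}$$

Shifted gamma kernels of this kind, without extrapolation, appear in Chaubey et al. (2012). At interior points, Fauzi and Maesono obtained a mean squared error of order $n^{-8/9}$ with $h\asymp n^{-4/9}$, and they carried the pointwise orders over to the MISE. That step is stated under conditions that include $\int(f'/f)^2<\infty$, which none of the densities in their simulations satisfies. Two questions therefore remain:

- For which bandwidths is $\widetilde f$ consistent on the whole half-line?
- What is the smallest MISE that any bandwidth can give?

The answers depend on a special feature of (1). The numerator uses a kernel centered at $x+\sqrt h$, and the denominator one centered at $x+2\sqrt h$. Near the origin, both have width of order $h^{3/4}$, much less than the distance between them. A gap in the data can then make the denominator exponentially small while leaving the numerator unchanged.

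The closest phenomenon we know occurs in local linear regression. There, gaps in the design can make the unconditional variance infinite (Seifert and Gasser 1996), and Hall and Marron (1997) determined how much shrinkage prevents this. For (1), the damage is not confined to moments. The ISE itself can diverge in probability, and consistency can return when the bandwidth is reduced further. We know of no earlier example of this among kernel density estimators.

Section 2 gives the thresholds for consistency. Section 3 gives the best attainable rates in three families, together with a remedy. The proofs are in the appendices.

## 2 Consistency thresholds of the extrapolated estimator

Bandwidths are nonrandom throughout. We use two assumptions:

B1. $h\to0$ and $nh\to\infty$ as $n\to\infty$.

B2. $f$ is bounded, and $f(x)\sim\kappa\alpha x^{\alpha-1}$ as $x\downarrow0$, for some $\kappa>0$ and $\alpha\ge1$.

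The first is the bandwidth assumption of Fauzi and Maesono. The second requires no smoothness and covers gamma and Weibull densities of shape $\alpha\ge1$. Put

$$k=h^{-1/2},\qquad N=nF(2\sqrt h),\qquad y_n=\left\{\frac{2}{3k\log(n^2/k)}\right\}^{1/2},\qquad\zeta_\alpha=\frac1{4\alpha\sqrt{4\alpha-1}}.$$

Thus $k$ is the shape of the kernel, and $N$ is the expected number of observations below the center of the denominator's kernel at $x=0$.

**Theorem 2.1** *Assume B1 and B2.*

*(i) If $\liminf N/\sqrt{k\log k}>\zeta_\alpha$, then $ISE(\widetilde f)\to0$ in probability.*

*(ii) If $\limsup N/\sqrt{k\log k}<\zeta_\alpha$ and $nF(y_n)\to\tau\in[0,\infty]$, then*

$$P\{ISE(\widetilde f)\le u\}\to e^{-\tau}\quad\text{for every }0<u<\infty.$$

**Remark 2.2** In (ii), the limit law has mass $e^{-\tau}$ at zero and the remaining mass at infinity. Consistency is lost when the largest gap near $2\sqrt h$ becomes too wide for the denominator's kernel. It returns when $y_n$ falls below the sample minimum, because the two kernels then overlap sufficiently wherever there are data.

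The MISE is also affected by rare gaps, so its threshold comes from a large deviation problem. Let $I(z)=z-1-\log z$, and let $z_-(t)\le1\le z_+(t)$ solve $I(z)=t$. For $0\le t\le t_0=I(3/7)$, define

$$g(t)=t-4I(\min\{1,2z_-(t)\}),\qquad\ell(t)=z_+(t)^\alpha-z_-(t)^\alpha.$$

On the exponential scale, $g$ measures how much a gap inflates $\widetilde f^{\,2}$, and $\ell$ how unlikely the gap is. The function $g$ increases from $0$ to $g(t_0)=\log(432/343)$. Set

$$\Lambda(\theta)=\max_{0\le t\le t_0}\{g(t)-\theta\ell(t)\},\qquad\theta_\alpha=\sup_{0<t\le t_0}\frac{g(t)}{\ell(t)}.$$

Near zero, $g(t)=t$ and $\ell(t)\asymp\sqrt t$. Hence $0<\theta_\alpha<\infty$, and $\Lambda(\theta)>0$ exactly when $\theta<\theta_\alpha$. Finally, let

$$T(x)=\frac{\{EA_h(x)\}^2}{EA_{4h}(x)},\qquad v_n=\begin{cases}\sqrt k/n,&\alpha>1,\\ \sqrt k\,(\log k)/n,&\alpha=1.\end{cases}$$

**Theorem 2.3** *Assume B1 and B2.*

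*(i) If $\liminf N/k>\theta_\alpha$, then $E\|\widetilde f-T\|^2=O(v_n)$ and $MISE(\widetilde f)\to0$.*

*(ii) If $N/k\to\theta\in[0,\theta_\alpha)$, then*

$$\sqrt h\,\log MISE(\widetilde f)\to\Lambda(\theta)>0.$$

When $h\asymp n^{-\gamma}$, we have $N\asymp n^{1-\alpha\gamma/2}$ and $nF(y_n)\asymp n^{1-\alpha\gamma/4}(\log n)^{-\alpha/2}$. Substituting these in the two theorems gives the following.

**Corollary 2.4** *Assume B2, and let $h\asymp n^{-\gamma}$ with $0<\gamma<1$. Then the errors have the limits in Table 1.*

**Table 1** Limits of the errors of $\widetilde f$

| Exponent | ISE, in probability | MISE |
|---|---|---|
| $\gamma<2/(\alpha+1)$ | $0$ | $0$ |
| $2/(\alpha+1)<\gamma<4/(2\alpha+1)$ | $0$ | $\infty$ |
| $4/(2\alpha+1)\le\gamma<4/\alpha$ | $\infty$ | $\infty$ |
| $\gamma\ge4/\alpha$ | $0$ | $\infty$ |

**Remark 2.5** At the recommended order $h\asymp n^{-4/9}$, the ISE diverges exactly when $4\le\alpha<9$. More generally, every $\gamma\in(0,1)$ fails for some gamma density. The theorems do not decide the critical cases $N/\sqrt{k\log k}\to\zeta_\alpha$ for the ISE and $N/k\to\theta_\alpha$ for the MISE.

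## 3 Study of three families of densities

The simulations of Fauzi and Maesono include gamma, log-normal and inverse Gaussian samples. We study these families analytically, through

$$MISE_n^*=\inf_{0<h\le1/4}MISE(\widetilde f).$$

The restriction $h\le1/4$ keeps both kernels bounded. At a fixed $x>0$, the leading term of $T(x)-f(x)$ is $h\beta(x)$, where

$$\beta=\frac{a^2}f-2b,\qquad a=f'+\frac{x^2}2f'',\qquad b=\Big(x+\frac12\Big)f''+\Big(\frac{x^2}2+\frac{x^3}3\Big)f'''+\frac{x^4}8f^{(4)}.\tag{2}$$

This is the expansion of Fauzi and Maesono, with the last term of $b$ added. That term comes from the fourth moment of the kernel.

**Theorem 3.1** *Let $f$ be the gamma density with shape $\alpha\ge1$ and scale $s$. The exact order of $MISE_n^*$ is given in Table 2. Moreover, for $\alpha>7/2$,*

$$MISE_n^*\sim\|\beta\|^2\left\{\frac{\theta_\alpha\Gamma(\alpha+1)(s/2)^\alpha}{n}\right\}^{4/(\alpha+1)}.\tag{3}$$

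**Table 2** Best attainable MISE for gamma densities

| Shape | Order of $MISE_n^*$ |
|---|---|
| $\alpha=1$ | $n^{-8/9}(\log n)^{8/9}$ |
| $1<\alpha\le3/2$ | $n^{-(2\alpha-1)/(\alpha+1)}$ |
| $3/2<\alpha<5/2$ | $n^{-(4\alpha-2)/(4\alpha-1)}$ |
| $\alpha=5/2$ | $n^{-8/9}(\log n)^{1/9}$ |
| $5/2<\alpha\le7/2$ | $n^{-8/9}$ |
| $\alpha>7/2$ | $n^{-4/(\alpha+1)}$ |

For $\alpha>7/2$, the optimal bandwidth is determined by the threshold of Theorem 2.3, which is reached before squared bias and variance can balance. The rate then worsens as the density becomes smoother at the origin. The next result treats two densities that vanish there to infinite order.

**Theorem 3.2** *(i) If $\log X_1$ is normal with mean $\mu$ and variance $\sigma^2$, then*

$$MISE_n^*=\exp\{-(4\sigma+o(1))\sqrt{2\log n}\}.$$

*(ii) Let $f(x)=\{\lambda/(2\pi x^3)\}^{1/2}\exp\{-\lambda(x-\mu)^2/(2\mu^2x)\}$ be the inverse Gaussian density $IG(\mu,\lambda)$. If $\lambda<\frac{12}7\log\frac{432}{343}\approx0.395$, then*

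$$MISE_n^*\asymp(\log n)^{-4}.$$

**Remark 3.3** Dividing $IG(\mu,\lambda)$ data by a constant divides both parameters by it. Every inverse Gaussian population therefore falls under (ii) when measured in sufficiently large units.

These losses can be avoided by truncating the correction factor. Define

$$\check f(x)=A_h(x)\min\left\{\frac{A_h(x)}{A_{4h}(x)},\,2\right\}.$$

**Theorem 3.4** *Under B1, $MISE(\check f)\to0$ for every square integrable density on $(0,\infty)$. If $h\asymp n^{-4/9}$, then $MISE(\check f)=O(n^{-8/9})$ for all log-normal and inverse Gaussian densities, and for all gamma densities with $\alpha>5/2$.*

## 4 Conclusion

Because its two kernels have different centers, the estimator (1) is sensitive to gaps in the data near the origin. Under B1 and B2, we located two transitions for the ISE and one for the MISE. The latter limits the attainable rate even for very smooth densities. These results are asymptotic and do not conflict with good performance at the sample sizes simulated by Fauzi and Maesono. They do favor the truncated estimator, which remains nonnegative and differs from (1) only where the correction factor exceeds two. We have not studied data-driven bandwidths.

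## Notation and preliminary lemmas

Positive constants $c,C$ may depend on $f$ and on fixed auxiliary parameters, but not on $n$, $k$ or $x$. Unless stated otherwise, $k$ is large. "With high probability" means with probability tending to one. Write

$$p=x+\frac1k,\qquad q=x+\frac2k,\qquad r=\frac qp=1+\frac1{kp}\in(1,2].$$

With $c_k=k^ke^{-k}/\Gamma(k)\sim\sqrt{k/(2\pi)}$, the kernels with bandwidths $h$ and $4h$ are

$$K_1(y)=\frac{c_k}ye^{-kI(y/p)},\qquad K_2(y)=\frac{c_{k/2}}ye^{-kI(y/q)/2}.$$

Suppressing $x$, put $A=A_h$, $B=A_{4h}$, $J=EA$ and $L=EB$, and define

$$R=\frac AB,\qquad\rho=\frac JL,\qquad S=\min_iI(X_i/q),\qquad m=\frac{nqL}{\sqrt k},\qquad\Sigma^2=\frac{L^2}m.$$

If $U$ has the gamma distribution with shape $k$ and mean one, then $J=Ef(pU)$. Direct multiplication gives

$$\widetilde f-T=(R+\rho)(A-J)-R\rho(B-L).\tag{4}$$

**Lemma A.1** *For every sample and every $x\ge0$,*

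$$K_1(y)\le\frac{C\sqrt k}pe^{-(k-1)I(y/p)},\qquad K_2(y)\le\frac{C\sqrt k}qe^{-(k/2-1)I(y/q)},\tag{5}$$

$$\max(R,\rho)\le C\exp\{1/(2kp^2)\},\tag{6}$$

$$\widetilde f\le\frac1n\sum_iW(X_i),\qquad W(y)=\frac{K_1(y)^2}{K_2(y)}=\frac{c_k^2}{c_{k/2}\,y}\exp\Big\{kG(r)-\frac{3k}2I(y/w)\Big\},\tag{7}$$

*where $w=p-p/(3kp+4)$ and $G(r)=2\log r-\frac32\log\{(4r-1)/3\}$. We have $G(r)\le(r-1)^2/3$, with asymptotic equality as $r\downarrow1$, and*

$$\widetilde f^{\,2}\le Ck^3e^{kg(t_0)}.\tag{8}$$

*Proof.* The inequality $1/z\le e^{1+I(z)}$ gives (5). With $z=y/q$,

$$\tfrac12I(z)-I(rz)=\tfrac12\log\frac{r^2}{2r-1}-\tfrac12I\{(2r-1)z\}\le\tfrac12(r-1)^2.$$

This bounds $K_1/K_2$ and proves (6). The inequality in (7) is Cauchy–Schwarz, and the formula for $W$ follows from

$$\tfrac12I(z)-2I(rz)=G(r)-\tfrac32I\{(4r-1)z/3\}.$$

The claims about $G$ follow from $G(1)=0$ and $G'(r)=2(r-1)/\{r(4r-1)\}$. Finally, $2G(r)\le2G(2)=g(t_0)$ and $w\ge6/(7k)$. Bounding $W$ as in (5) gives (8). ∎

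We will also use $0<p-w<1/k$ and $1/2\le dw/dx\le1$.

**Lemma A.2** *Let $k\to\infty$.*

*(a) If $f\in L^2$, then $\|J-f\|+\|L-f\|\to0$ and $\int(Var\,A+Var\,B)\le Ck^{3/2}/n$. Under B2, this integral and $\int\Sigma^2$ are $O(v_n)$.*

*(b) For $x\ge k^{-1/2}$, we have $|\widetilde f-T|\le C(|A-J|+|B-L|)$.*

*(c) Wherever $\rho\le C$ and $m\ge1$,*

$$P(B<L/2)\le e^{-cm},\qquad E[(\widetilde f-T)^2;B\ge L/2]\le C\Sigma^2.$$

*(d) Under B2, $\|T-f\|\to0$. Also, uniformly for $x\le k^{-1/2}$,*

$$J\asymp L\asymp T\asymp q^{\alpha-1},\qquad m\asymp nF(q)/\sqrt k\asymp(kq)^\alpha N/\sqrt k.$$

*Proof.* (a) Apply Minkowski's inequality to $J=Ef(pU)$. Translations and dilations are continuous in $L^2$, and the bound $(1+U^{-1/2})\|f\|$ is uniformly integrable. Hence $\|J-f\|\to0$.

By (5), $Var\,A\le C\sqrt kJ/(np)$. Integrating the kernel over $p$ gives $\int J\le k/(k-1)$ and $\int J/p\le E(1/X_1)$. The last expectation is finite if $\alpha>1$. If $\alpha=1$, splitting the integral at $x=1$ and using $J\le\sup f$ gives $\int J/p\le C\log k$. The same arguments apply to $B$ and $L$.

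(b) This follows from (4) and (6).

(c) The summands of $A$ and $B$ lie in $[0,CL/m]$. Chernoff's inequality gives the first bound, and both fourth central moments are at most $C\Sigma^4$. On $\{B\ge L/2\}$, (4) gives

$$|\widetilde f-T|\le C(1+A/L)(|A-J|+|B-L|).$$

Cauchy–Schwarz now gives the second bound.

(d) We have $f(y)\le Cy^{\alpha-1}$ everywhere and $f(y)\ge cy^{\alpha-1}$ near zero. The stated orders follow from $J=Ef(pU)$ and its analogue for $L$. In particular, $T$ is bounded on $[0,k^{-1/2}]$. Elsewhere, $|T-f|\le|J-f|+\rho|J-L|$ with $\rho\le C$, so (a) applies. ∎

**Lemma A.3** *Fix $0<t\le t_0$, and put $z_\pm=z_\pm(t)$ and $u=\min(1,2z_-)$. For every density, every $n$ and all large $k$,*

$$E\|\widetilde f\|^2\ge\frac{c\,e^{kg(t)}}{n^4}\,P\{u(1-1/k)\le kX_1\le u\}\,\big[1-P\{2z_-<kX_1<2z_+\}\big]^n.$$

*Proof.* Suppose that $kX_1\in[u(1-1/k),u]$ and that no other $kX_i$ lies in $(2z_-,2z_+)$. For $0\le x\le k^{-2}$, we then have $S\ge t-C/k$ and $I(X_1/p)\le I(u)+C/k$. Thus

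$$A\ge cn^{-1}k^{3/2}e^{-kI(u)},\qquad B\le Ck^{3/2}e^{-kt/2}.$$

Integrate $A^4/B^2$ over these $x$ and multiply by the probability of the event. ∎

**Lemma A.4** *Let $f$ be log-normal, inverse Gaussian, or gamma with $\alpha\ge1$.*

*(a) If $k\ge2$ remains bounded, then $\liminf MISE(\widetilde f)>0$.*

*(b) If $k\to\infty$, then $k^2(T-f)\to\beta$ on $(0,\infty)$, and $\beta$ vanishes identically on no interval. If also $k=o(n^{2/9})$, then $\liminf k^4MISE(\widetilde f)\ge\|\beta\|^2$.*

*Proof.* (a) Along a subsequence with $k\to k_0$, $\widetilde f(x)$ converges in probability to the function $T(x)$ corresponding to $k_0$. This function has exact order $x^{-3k_0/2}$ at infinity, whereas $f$ decays faster than any power. Apply Fatou's lemma.

(b) The second, third and fourth central moments of $U$ are $1/k$, $2/k^2$ and $3/k^2+6/k^3$. Taylor's formula gives $J=f+a/k+b/k^2+o(k^{-2})$, and the same holds for $L$ with $k/2$ in place of $k$. The limit follows from

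$$T=2J-L+(J-L)^2/L.\tag{9}$$

For gamma and inverse Gaussian densities, as $x\to\infty$, $f'/f$ tends to a negative constant and $f^{(j)}/f=(f'/f)^j+O(x^{-2})$. Hence $\beta/f\sim-\frac23x^3(f'/f)^3$. For log-normal densities, as $x\to0$,

$$x^2\beta/f=-x^2(\log f)''+o(1)\to\infty.$$

In each case $\beta$ is analytic and not identically zero.

If $k=o(n^{2/9})$, then at each fixed $x>0$ both $k^2(A-J)$ and $k^2(B-L)$ tend to zero in probability. Now (4) and Fatou's lemma give the last claim. ∎

## Proof of Theorem 2.1

By Lemma A.2,

$$E\int_{k^{-1/2}}^\infty(\widetilde f-f)^2\to0.\tag{10}$$

For consistency, it therefore suffices to show that $Q=\int_0^{k^{-1/2}}\widetilde f^{\,2}$ tends to zero. For divergence, it suffices to show that $\|\widetilde f\|\to\infty$.

Consider the $O(\sqrt k\log k)$ cells $[e^{j/\sqrt k},e^{(j+1)/\sqrt k})$ that meet $[1/(2k),4k^{-1/2}]$. Let $n_j$ be the number of observations in cell $j$. By Bernstein's inequality, the event

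$$\mathcal E=\{|n_j-En_j|\le\tfrac12En_j+\log^2k\ \text{ for all these }j\}$$

has high probability.

Let $x\le k^{-1/2}$. Cells meeting $[p/2,2q]$ have $En_j\asymp m$. On $\mathcal E$, for fixed $\delta>0$ and $u\in\{p,q\}$,

$$\sum_ie^{-\delta kI(X_i/u)}\le C(m+\log^2k).\tag{11}$$

Indeed, inside $[u/2,2u]$ we sum over cells using $I(e^v)\ge cv^2$. The other observations contribute at most $ne^{-ck}\le m$.

**Part (i).** Choose $\zeta$ with $\zeta_\alpha<\zeta<\liminf N/\sqrt{k\log k}$, and work on $\mathcal E$ with $x\le k^{-1/2}$.

Where $m\ge\log^3k$, (5) and (11) give $A\le CL$. The observations in the cell containing $q$ give $B\ge cL$. Thus $\widetilde f\le C$, and these points contribute $O(k^{-1/2})$ to $Q$.

The remaining points form a nonrandom set $D$, whose length is at most $k^{-1+o(1)}$ by Lemma A.2(d). For small $\eta>0$, put

$$\nu=\alpha\zeta\sqrt{k\log k},\qquad d=\frac{(1+\eta)\log k}{2\nu},\qquad V(x)=2\min_i|\log(X_i/q)|.$$

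The intensity of the points $\log X_i$ at $\log y$ is $nyf(y)$. For large $n$, it is at least $\nu$ when $2e^{-d}/k\le y\le4k^{-1/2}$. Therefore $P(V>v)\le e^{-\nu v}$ for $v\le d$.

Also, with high probability, $V(x)\le d$ for all $x\le k^{-1/2}$. To see this, take a grid of mesh $d/\log k$ on the logarithmic scale. An empty interval of length $d$ contains one of length $d(1-1/\log k)$ starting at a grid point. There are $k^{1/2+o(1)}$ relevant grid points, and each such interval is empty with probability at most $Ck^{-(1+\eta)/2}$.

Let $x\in D$. On $\mathcal E\cap\{V\le d\}$, we use (11) for $A$ and the nearest observation for $B$. Since $kd^3\to0$,

$$A\le\frac{C\sqrt k\log^3k}{nq},\qquad B\ge\frac{c\sqrt k}{nq}e^{-kV^2/16}.$$

As $n\ge ck^{\alpha+1/2}$, it follows that $\widetilde f^{\,2}\le k^{2-2\alpha+o(1)}e^{kV^2/8}$. By convexity of the exponent,

$$E[e^{kV^2/8};V\le d]\le1+\int_0^d\frac{kv}4e^{kv^2/8-\nu v}dv\le k^{o(1)}\max\{1,e^{kd^2/8-\nu d}\}.$$

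On an event of high probability, the expected contribution of $D$ is consequently at most

$$k^{1-2\alpha+o(1)}\max\big\{1,\ k^{(1+\eta)^2/(32\alpha^2\zeta^2)-1/2}\big\}.$$

This tends to zero for small $\eta$, because

$$\frac1{32\alpha^2\zeta_\alpha^2}=2\alpha-\frac12.\tag{12}$$

**Part (ii): the mass at zero.** Suppose that $\tau<\infty$. Then $n\le C(k\log n)^{\alpha/2}$, so $ky_n\to\infty$ and $N\to0$.

Fix $\eta>0$. We claim that for all $y\ge y_n$ and $x\ge0$,

$$W(y)\le\frac{C\sqrt k}y\exp\Big\{\frac{(1+\eta)^2}{3ky^2}-kI(y/w)\Big\}.\tag{13}$$

If $z=y/w\le1+\eta$, this follows from (7) and $kG(r)\le1/(3kw^2)$. If $z>1+\eta$, then $I(z)\ge cz$. Since $ky_n\to\infty$, we get $kG(r)\le1/w=z/y\le kI(z)/2$, which again gives (13).

Squaring (13) and integrating over $x$ yields

$$\|W(y)\|^2\le\frac{C\sqrt k}y\exp\Big\{\frac{2(1+\eta)^2}{3ky^2}\Big\}.$$

For $y\ge(1+\eta)^2y_n$, it follows that

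$$n^{-2}\|W(y)\|^2\le C\sqrt{\log n}\,(n^2/k)^{(1+\eta)^{-2}-1}\le n^{-c}.$$

The expected number of observations below $4k^{-1/2}$ is $O\{(\log n)^{\alpha/2}\}$. For each larger observation, (13) gives $W\le Cke^{-kI(2)}$ throughout $x\le k^{-1/2}$.

By (7) and Minkowski's inequality, $Q\to0$ in probability on the event $\{X_{(1)}\ge(1+\eta)^2y_n\}$, where $X_{(1)}$ is the sample minimum. The probability of this event tends to $\exp\{-(1+\eta)^{2\alpha}\tau\}$. Letting $\eta\downarrow0$ proves $\liminf P(ISE\le u)\ge e^{-\tau}$.

**Part (ii): the mass at infinity.** By passing to subsequences, we may assume that $N$ has a limit in $[0,\infty]$. If this limit is positive, then $\tau=\infty$ by the preceding paragraph, and we must prove divergence with high probability.

*Case 1: $N\to\infty$.* Choose $\zeta<\zeta_\alpha$ such that $N\le\zeta\sqrt{k\log k}$ eventually. Now put $d=(1-\eta)(\log N)/(\alpha N)$. Since $(\log N)/N$ is eventually decreasing in $N$,

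$$kd^2\ge\frac{(1-\eta)^2\log k}{4\alpha^2\zeta^2}.\tag{14}$$

Place order $N/\log^2N$ disjoint intervals of logarithmic length $d$ in $[2/k,(2/k)e^{1/\log N}]$. Each is empty with probability $N^{-1+\eta+o(1)}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, one of them is empty with high probability. This is the classical logarithmic size of the largest spacing (Darling 1953).

Let $q_0$ be the geometric midpoint of the first empty interval, and consider the $x$ with $q\in[q_0,q_0+k^{-3/2}]$. By (14), $k^{-1/2}=o(d)$, so $S\ge(1-o(1))d^2/8$. For every $i$,

$$(k/2-1)I(X_i/q)\ge(1-\eta)kS/2+\eta kI(X_i/q)/4.$$

Thus (5), (11) and (14) give, on $\mathcal E$,

$$B\le n^{-1}k^{3/2}\exp\{-(1-\eta-o(1))kd^2/16\}.$$

Next, condition on the observations that are at least $2/k$. They determine $q_0$. The remaining $(1+o_P(1))N$ observations are conditionally independent with density $f/F(2/k)$ on $(0,2/k)$.

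Put $p_0=q_0-1/k\sim1/k$. The interval $[p_0,p_0(1+\sqrt{\log N}/N)]$ has conditional expected count of order $\sqrt{\log N}$, so it contains an observation $Y$ with high probability. For the chosen $x$,

$$kI(Y/p)\le C\{1+k(\log N)/N^2\}=o(kd^2).$$

Hence $A\ge n^{-1}k^{3/2}e^{-o(kd^2)}$. Integrating over these $x$,

$$\|\widetilde f\|^2\ge n^{-2}k^{3/2}\exp\{(1-\eta-o(1))kd^2/8\}.$$

Since $n\le k^{\alpha+1/2+o(1)}$, (12) and (14) show that this diverges for small $\eta$.

*Case 2: $N\to N_0\in(0,\infty)$.* The points $kX_i$ converge to a Poisson process with intensity $N_02^{-\alpha}\alpha y^{\alpha-1}$. Almost surely, this process has points above $1$, and no two of its points are exactly one unit apart.

Let $Y$ be the first observation above $1/k$. Then $kY$ is tight, and $\min_i|kX_i-kY-1|$ is bounded away from zero in probability. So is $S$, uniformly over the $x$ with $p\in[Y,Y+k^{-2}]$. For these $x$,

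$$A\ge\frac{c\sqrt k}{nY},\qquad B\le Ck^{3/2}e^{-(k/2-1)S}.$$

Since $n\asymp k^\alpha$, it follows that $\|\widetilde f\|\to\infty$ in probability.

*Case 3: $N\to0$.* Let $Y=X_{(1)}$. Then $kY\to\infty$ in probability, and $X_{(2)}/Y$ has a limit law concentrated on $(1,\infty)$.

With high probability, the $x\ge0$ with $w\in[Y,Y(1+k^{-1/2})]$ form an interval of length at least $Y/\sqrt k$. Uniformly on it, $p/Y$ and $q/Y$ tend to one in probability. Thus $K_2(Y)=c_{k/2}Y^{-1}e^{-o_P(k)}$, while (5) shows that every other $K_2(X_i)$ is exponentially smaller.

Because $n=o(k^\alpha)$, we have $nB\le2K_2(Y)$ with high probability. Hence $\widetilde f\ge W(Y)/(2n)$ on the interval, and Lemma A.1 gives

$$\|\widetilde f\|^2\ge\frac{c\sqrt k}{n^2Y}\exp\Big\{\frac{2+o_P(1)}{3kY^2}\Big\}.$$

On $\{Y\le(1-\eta)y_n\}$, the right side is at least $c(n^2/k)^\eta$, outside an event of vanishing probability. Moreover,

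$$P\{Y\le(1-\eta)y_n\}\to1-\exp\{-(1-\eta)^\alpha\tau\}.$$

Letting $\eta\downarrow0$ gives $\limsup P(ISE\le u)\le e^{-\tau}$. ∎

## Proof of Theorem 2.3

We first show that for every sample and every $x$,

$$\widetilde f^{\,2}\le Cn^2k^3\exp\{kg(S\wedge t_0)\}.\tag{15}$$

For $S>t_0$, this follows from (8). For $S\le t_0$, the observation attaining $S$ gives $B\ge c\sqrt k\,e^{-kS/2}/(nq)$. Every observation lies outside $(qz_-(S),qz_+(S))$. Since $1<r\le2$, each one satisfies

$$I(X_i/p)\ge I(\min\{1,2z_-(S)\}).$$

Bounding $A$ by (5) proves (15).

Let $Z=n\{F(qz_+(S))-F(qz_-(S))\}$. By the probability integral transform, $Z/n$ is the minimum of $n$ independent uniform variables, so $P(Z>z)\le e^{-z}$. Uniformly for $x\le k^{-1/2}$, B2 gives

$$Z\ge(1-o(1))N\ell(S\wedge t_0).$$

Suppose that $\theta'=0$ or $0<\theta'<\liminf N/k$. Since $g\le\Lambda(\theta')+\theta'\ell$, there is a fixed $\delta<1$ such that

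$$\widetilde f^{\,2}\le Cn^2k^3\exp\{k\Lambda(\theta')+\delta Z\},\qquad x\le k^{-1/2}.\tag{16}$$

**Part (i).** Take $\theta'=\theta_\alpha$, so that $\Lambda(\theta')=0$. For $x\le k^{-1/2}$, we have both $m\ge c\sqrt k$ and $m\ge cnk^{-\alpha-1/2}$. Together these give $m\ge cn^{1/(2\alpha+2)}$. By (16), Hölder's inequality and Lemma A.2(c),

$$E[(\widetilde f-T)^2;B<L/2]\le Cn^2k^3e^{-cm}=o(1/n).$$

The complementary event contributes at most $C\Sigma^2$. Lemma A.2(b) handles $x\ge k^{-1/2}$. Integrating and using Lemma A.2(a), we obtain $E\|\widetilde f-T\|^2=O(v_n)$. Finally, $v_n\to0$ by B1, and $\|T-f\|\to0$.

**Part (ii).** Here $n=O(k^{\alpha+1})$. In Lemma A.3, the first probability is of order $k^{-\alpha-1}$, and the last factor is $\exp\{-k\theta\ell(t)+o(k)\}$. Maximizing over $t$ and using $MISE\ge\frac12E\|\widetilde f\|^2-\|f\|^2$, we get

$$\liminf k^{-1}\log MISE(\widetilde f)\ge\Lambda(\theta)>0.\tag{17}$$

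This lower bound does not use $nh\to\infty$.

Conversely, (10) and (16) give $\limsup k^{-1}\log MISE\le\Lambda(\theta')$. Let $\theta'\uparrow\theta$, or take $\theta'=0$ if $\theta=0$. ∎

## Proof of Theorem 3.1

**The deterministic error.** Write $f(x)=C_0x^{\alpha-1}e^{-x/s}$. Integration gives

$$J=C_0p^{\alpha-1}\frac{\Gamma(k+\alpha-1)}{\Gamma(k)k^{\alpha-1}}\Big(1+\frac p{ks}\Big)^{-k-\alpha+1}.$$

On $x>k^{1/3}$, the squared $L^2$ norms of $f$, $J$ and $T\le CJ$ are therefore $O(e^{-ck^{1/3}})$.

On $x\le k^{1/3}$, expanding the logarithm gives

$$J=C_0p^{\alpha-1}\exp\{-x/s+\psi(x)/k+O(k^{-2}(1+x)^3)\},$$

where $\psi$ is a fixed quadratic polynomial. The same formula holds for $L$, with $q$ and $k/2$. In particular, $\rho\le2$ on this range. Since $p^2/q=x+1/(k^2q)$,

$$T-f=C_0e^{-x/s}\big\{\Delta+O(k^{-2}(1+x)^{\alpha+2})\big\},\qquad\Delta=\Big(x+\frac1{k^2q}\Big)^{\alpha-1}-x^{\alpha-1}.\tag{18}$$

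If $\alpha=1$, then $\Delta=0$. Otherwise $\Delta\asymp k^{-2}q^{\alpha-3}$, by scaling when $x\le1/k$ and by the mean value theorem when $x>1/k$. It follows that

$$\|T-f\|^2\asymp\int_0^1(T-f)^2\asymp e_k:=\begin{cases}k^{1-2\alpha},&1<\alpha<5/2,\\ k^{-4}\log k,&\alpha=5/2,\\ k^{-4},&\alpha=1\text{ or }\alpha>5/2.\end{cases}\tag{19}$$

In the last case, the lower bound uses Lemma A.4(b). Dominated convergence in (18) also gives $k^4\|T-f\|^2\to\|\beta\|^2<\infty$ in that case.

**Bounds on the risk.** Put

$$k_*=(2^\alpha\kappa n/\theta_\alpha)^{1/(\alpha+1)},\qquad\kappa=1/\{\Gamma(\alpha+1)s^\alpha\}.$$

Then $N/k\sim\theta_\alpha(k_*/k)^{\alpha+1}$ as $k\to\infty$. If B1 holds and $k\le(1-\eta)k_*$, Theorem 2.3(i) gives

$$MISE\le C(e_k+v_n).\tag{20}$$

For the lower bound, take any sequence $k\ge2$ and pass to subsequences. Lemma A.4(a) and (17) show that the MISE cannot tend to zero unless $k\to\infty$ and $k\le(1+o(1))k_*$. Assume these two conditions.

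For a gamma density, the orders in Lemma A.2(d) hold on all of $[0,1]$, and $m\to\infty$ uniformly there. By Lemma A.2(c), $|\widetilde f-T|\le C\Sigma$ with probability at least $1/2$ at each such point. Hence $E(\widetilde f-f)^2\ge\frac14(T-f)^2-C\Sigma^2$, and

$$MISE\ge ce_k-Cv_n.\tag{21}$$

Now let $x=x_n$ be any sequence in $[k^{-1/2},1]$. Concentration of the kernels gives $J\sim L\sim f(x)$ and

$$Var\,A\sim\frac{\sqrt k f(x)}{2\sqrt\pi\,nx}\asymp\Sigma^2,\qquad Var\,B\sim2^{-1/2}Var\,A.$$

Thus $\rho\to1$ and $R\to1$ in probability, and (4) becomes

$$\widetilde f-T=2(A-J)-(B-L)+o_P(\Sigma).$$

The linear term has standard deviation at least $2\sqrt{Var\,A}-\sqrt{Var\,B}\ge c\Sigma$. Its summands are $O(L/m)=o(\Sigma)$, so it is asymptotically normal by Lindeberg's theorem. Consequently $E(\widetilde f-f)^2\ge c\Sigma^2$ eventually, whatever the value of $T-f$.

Since $x_n$ was arbitrary, this bound is uniform on $[k^{-1/2},1]$. Integration gives $MISE\ge cv_n$. Together with (21), this proves $MISE\ge c(e_k+v_n)$.

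**Optimization.** Without a constraint, $e_k+v_n$ is minimized at the following orders of $k$:

- $(n/\log n)^{2/9}$ if $\alpha=1$;
- $n^{2/(4\alpha-1)}$ if $1<\alpha<5/2$;
- $(n\log n)^{2/9}$ if $\alpha=5/2$;
- $n^{2/9}$ if $\alpha>5/2$.

These exceed the order of $k_*$ exactly when $1<\alpha<3/2$ or $\alpha>7/2$. In those cases, the constrained optimum is $k\asymp k_*$. After multiplication by a small constant, each resulting choice satisfies B1 and $k\le k_*/2$. Thus (20) applies, and Table 2 follows.

If $\alpha>7/2$, then $k_*=o(n^{2/9})$, so Lemma A.4(b) gives $\liminf k_*^4MISE_n^*\ge\|\beta\|^2$. At $k=(1-\eta)k_*$, we have $v_n=o(k^{-4})$, and Theorem 2.3(i) gives $k^4MISE\to\|\beta\|^2$. Letting $\eta\downarrow0$ proves (3). ∎

## Proof of Theorem 3.2

**Lower bounds.** Apply Lemma A.3 with $t=t_0$, for which $u=6/7$ and $z_+(t_0)<2$. If $F(4/k)\le1/n$, then

$$E\|\widetilde f\|^2\ge cn^{-4}\Big(\frac{432}{343}\Big)^kP\Big\{\frac67\Big(1-\frac1k\Big)\le kX_1\le\frac67\Big\}.\tag{22}$$

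In the log-normal case, put $k_n=4\exp\{\sigma\sqrt{2\log n}-\mu\}$. For $k\ge k_n$, we have $F(4/k)\le1/n$ and $\log n\le C\log^2k$. The probability in (22) is at least $e^{-C\log^2k}$. The MISE therefore diverges uniformly over $k\ge k_n$.

In the inverse Gaussian case, the probability in (22) is $\exp\{-7\lambda k/12+o(k)\}$, and $F(4/k)\le e^{-\lambda k/9}$. Under the condition on $\lambda$, the MISE again diverges uniformly over $k\ge k_n$, now with $k_n=C\log n$ and $C$ sufficiently large.

In both cases $k_n=o(n^{2/9})$. Applying Lemma A.4 to the remaining bandwidths gives $MISE_n^*\ge ck_n^{-4}$.

**The deterministic error.** We show that for every density in either family,

$$\|T-f\|^2=O(k^{-4}).\tag{23}$$

First, $\rho\le C$ everywhere. For $x\ge k^{-1/2}$, this is (6). For smaller $x$, the density increases on $(0,2q]$, so $L\ge cf(q)$. Also $K_1(y)\le CK_2(y)$ for $y\ge q$. Hence $J\le f(q)+CL\le CL$.

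Put $\omega=x+1/x$. The first four derivatives of $\log f$ are $O(\omega^5)$. Moreover, $f\ge e^{-C\omega}$, and $f\le C_j\omega^{-j}$ for every $j$. It follows that $J\le C_j\min(p^j,p^{-j})$ for large $k$. For any fixed small $\delta>0$, the norms of $f$, $J$ and $T$ on $\{\omega>k^\delta\}$ thus decay faster than every power of $k$.

On $\{\omega\le k^\delta\}$, we have $f(y)\asymp f(x)$ whenever $|y/x-1|\le2k^{-1/3}$. Also $P(|U-1|>k^{-1/3})\le2e^{-ck^{1/3}}$, which is negligible relative to $f(x)$ times any power of $k$. Taylor's formula with a fourth-order remainder gives, for a fixed $j_0$,

$$J=f+a/k+O(k^{-2}\omega^{j_0}f),\qquad|a|\le C\omega^{j_0}f,$$

and the analogous formula for $L$. Taking $\delta j_0<1$, we obtain $J/f\to1$ and $L/f\to1$ uniformly on this set. By (9), $|T-f|\le Ck^{-2}\omega^{2j_0}f$ there. This proves (23).

**Upper bounds.** In the log-normal case, take $k=\exp\{(1-\eta)\sigma\sqrt{2\log n}\}=n^{o(1)}$. For $x\le k^{-1/2}$,

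$$L\ge cf(2/k)=n^{-(1-\eta)^2+o(1)},$$

so $m\ge n^\eta$. By (8) and Lemma A.2(c), the event $\{B<L/2\}$ contributes at most $\exp(Ck-cn^\eta)$ to $E(\widetilde f-T)^2$. Lemma A.2(a)–(c) then gives $E\|\widetilde f-T\|^2\le n^{-1+o(1)}$. Thus $MISE=O(k^{-4})$, and letting $\eta\downarrow0$ proves (i).

In the inverse Gaussian case, take $k=(\log n)/10$. By (4), (6) and Lemma A.2(a),

$$E\|\widetilde f-T\|^2\le Ce^{2k}k^{3/2}/n=o(k^{-4}).$$

Together with (23), this proves (ii). ∎

## Proof of Theorem 3.4

The function $\phi(u,v)=u\min(u/v,2)$ extends to a Lipschitz function on $[0,\infty)^2$, with constant $4$ in each argument, and $\phi(u,u)=u$. Therefore

$$|\check f-f|\le4|A-f|+4|B-f|.$$

Consistency follows from Lemma A.2(a), since B1 implies $k^{3/2}/n\to0$.

For the densities in the second statement, $E(1/X_1)<\infty$. The Lipschitz bound and the proof of Lemma A.2(a) give

$$E\|\check f-\phi(J,L)\|^2\le C\sqrt k/n.$$

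The two preceding proofs show that $\rho\le2$, and hence $\phi(J,L)=T$, outside a set on which the norms of $J$ and $f$ decay faster than every power of $k$. On that set, $0\le\phi(J,L)\le2J$. By (19) and (23),

$$MISE(\check f)=O(k^{-4}+\sqrt k/n).$$

For $k\asymp n^{2/9}$, this is $O(n^{-8/9})$. ∎
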